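# Support Rigidity and Counterfactual Supervision for Nonlinear Out-of-Distribution Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Jia proposed counterfactual supervision as a route to out-of-distribution (OOD) generalization from a single environment. They assume that invariant and spurious features are mixed linearly, and leave the nonlinear case open. We treat arbitrary real-analytic mixing, with spurious features caused by the invariant features and the label. In this generality the invariant features cannot be identified. We prove that one environment nevertheless determines a list of at most $d$ predictors, where $d$ is the latent dimension, and that one of them is minimax optimal over all changes of the spurious features. The bound is sharp and does not depend on the complexity of the mixing. It follows from a rigidity theorem for sets that are Cartesian products in two analytic coordinate systems. We then count the counterfactual labels needed to obtain a single optimal predictor. For polynomial flows of any degree, the number is exactly $\lceil\log_2 d\rceil$. For analytic mixing with $m\le d/4$ invariant dimensions, it is $4^m\log d$ up to a factor polynomial in $m$. For smooth or piecewise linear mixing, it is infinite.

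## 1 Introduction

Suppose that every training image of a cow shows grass and every image of a camel shows sand. The data then cannot tell a learner whether the label refers to the animal or to the background. One labelled image of a cow on sand would settle the matter. To produce that image, however, the learner needs some way of separating animals from backgrounds.

Invariant risk minimization (IRM) [5] seeks this separation by comparing environments, and IB-IRM [2] adds an information bottleneck. The CSIB method of Deng and Jia [11] uses one environment and asks for the labels of a few synthetic inputs. The guarantees for all three methods assume linear mixing of the latent features. For nonlinear mixing, IRM can fail [20], and independent latent variables are not identifiable [13]. One might therefore expect a single environment to leave infinitely many incompatible predictors. We show that for analytic mixing it leaves at most $d$.

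**Contributions.** We prove that one environment reduces nonlinear OOD generalization to a choice among $d$ predictors (Theorem 1). No parametric form or genericity is assumed, and the spurious features may predict the training labels better than the invariant features do. We then show that the conclusion fails if any of three hypotheses is removed (Theorem 2). Our main tool is a rigidity theorem for product supports (Theorem 3). It produces counterfactual inputs without identifying the features, and it leads to nearly matching bounds on the supervision required (Theorem 4). Finally, we give a finite-sample version for compact families of models (Theorem 5).

| Mixing | Shortest list, worst case | Counterfactual labels, worst case |
|---|---|---|
| Polynomial, with polynomial left inverse | $d$ | $\lceil\log_2 d\rceil$ |
| Real analytic | $d$ | $4^m\log d$, up to $\mathrm{poly}(m)$, for $d\ge 4m$ |
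| Smooth or piecewise linear | uncountable | infinite |

Section 2 formulates the problem, and Section 3 states the assumptions and the main theorem. Section 4 presents the failure modes and Section 5 the method. Sections 6 and 7 discuss related works and limitations. The proofs are in the appendix.

## 2 Nonlinear OOD generalization: background and formulations

### 2.1 The structural equation model

We replace both linear maps in the structural equation model (SEM) of [2, 11] by nonlinear ones.

**Assumption 1 (Analytic classification SEM).**
$$Y\leftarrow h(Z_{inv})\oplus N,\qquad X\leftarrow g(Z_{inv},Z_{spu}).$$
Here $Z_{inv}\in\mathbb R^m$, $Z_{spu}\in\mathbb R^o$, $m,o\ge1$ and $d=m+o$. The noise $N\sim\mathrm{Bernoulli}(q)$ is independent of $Z_{inv}$, and $0\le q<1/2$. The function $h:\mathbb R^m\to\{0,1\}$ is measurable. The map $g:\mathbb R^d\to\mathbb R^D$ is a real-analytic embedding with closed image.

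This covers every analytic diffeomorphism of $\mathbb R^d$, including coupling flows and invertible residual networks with tanh, softplus or GELU activations. It also covers multilayer networks with injective weight matrices and activation $t+\mathrm{softplus}(t)$.

### 2.2 Formulation of the learning problem

An environment $e$ keeps the two equations of Assumption 1 and specifies how the latent features are generated. Its risk is $R^e(f)=\mathbb P(f(X^e)\ne Y^e)$. The goal is to minimize $\sup_{e\in\mathcal E_{ood}}R^e(f)$ over measurable $f:\mathbb R^D\to\{0,1\}$.

As in [11], the learner receives the training distribution $P$ of $(X,Y)$. We allow only one training environment. The learner may also make *counterfactual queries*: it chooses $x=g(z_{inv},z_{spu})$ and receives $\mathrm{label}(x)=h(z_{inv})$. It does not know $g$, $h$ or $q$.

## 3 Nonlinear OOD generalization: assumptions and learnability

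### 3.1 Assumptions about the training environment

Let $\mathcal Z$ be the training support of $Z_{inv}$, and put $\mathcal Z^y=\mathcal Z\cap h^{-1}(y)$.

**Assumption 2 (Strictly separable invariant features).** The sets $\mathcal Z^0$ and $\mathcal Z^1$ are closed and have positive Lebesgue measure.

**Assumption 3 (Spurious correlation).** In the training environment,
$$Z_{spu}\leftarrow A(Z_{inv})+W_1Y+W_0(1-Y).$$
The map $A:\mathbb R^m\to\mathbb R^o$ is real analytic, and $(W_0,W_1)$ is independent of $(Z_{inv},N)$. The supports of $W_0$ and $W_1$ have positive Lebesgue measure.

This equation combines spurious correlations 1 and 3 of [11]. An *analytic model* is a choice of $g,h,q,A$ and latent distributions satisfying Assumptions 1–3. It is a *polynomial model* if, in addition, $g$ and $A$ are polynomial, $g$ has a polynomial left inverse, and $\mathcal Z$ is bounded. The degrees are arbitrary. For example, $g$ may be any composition of injective linear maps and polynomial additive coupling layers.

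### 3.2 Assumptions about the OOD environments

**Assumption 4 (Invariant feature support overlap [2]).** The set $\mathcal E_{ood}$ consists of all environments in which $Z_{inv}$ is supported in $\mathcal Z$. The spurious features are unrestricted.

Define the *class regions* $C^y=g(\mathcal Z^y\times\mathbb R^o)$. They are unbounded and may extend far beyond the training support.

**Definition 1.** A predictor $f$ *succeeds* in a model if $f=y$ on $C^y$ for $y=0,1$.

Success is equivalent to minimax optimality. A successful predictor has risk $q$ in every OOD environment. Any other predictor has risk $1-q$ in an environment concentrated at a point where it errs.

### 3.3 Learnability

**Theorem 1 (One environment leaves $d$ predictors).** *Let $P$ be the training distribution of an analytic model of latent dimension $d$. There is a list $f_1,\dots,f_L$, with $L\le d$ and depending only on $P$, that has the following properties.*

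1. *In every analytic model with training distribution $P$, some $f_i$ succeeds.*
2. *The predictor $f_1$ succeeds in every such model in which $W_0$ and $W_1$ have the same law. It also succeeds if $q=0$ and the supports of $W_0$ and $W_1$ intersect.*

*The bound $d$ cannot be lowered, even for linear mixing.*

Part 2 extends the setting of IB-IRM to nonlinear mixing, and it needs neither a second environment nor a query. Part 1 makes adaptation cheap. Given noiseless feedback, the halving algorithm [16] makes at most $\log_2d$ mistakes on any sequence of OOD inputs.

## 4 Failures outside the assumptions

### 4.1 Failures of generalization

Write $Q_0=[-2,-1]$ and $Q_1=[1,2]$. In the next three examples, $Y$ is uniform and $X_1,X_2$ are independent given $Y$. For each $\theta\in[1,2]$, the same distribution is generated by
$$Z_{inv}=X_1+\theta\beta(X_2),\qquad Z_{spu}=X_2,\qquad h(z)=\mathbf 1(z>0),\qquad q=0.$$

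**Example 1 (Non-analytic mixing).** Given $Y=y$, both coordinates are uniform on $Q_y$. Let $\beta(t)=0$ for $t\le2$. For $t>2$, take $\beta(t)=te^{-1/(t-2)}$ for smooth mixing, or $\beta(t)=t-2$ for piecewise linear mixing.

**Example 2 (Support of measure zero).** Given $Y=y$, $X_1$ is uniform on $Q_y$ and $X_2=2y-1$. Take $\beta(t)=t^2-1$.

**Example 3 (Spurious features cause invariant features).** Given $Y=y$, $X_1$ is uniform on $[-1,1]$ and $(2y-1)X_2$ is uniform on $[2,3]$. Take $\beta(t)=t$.

**Theorem 2.** *In each of Examples 1–3, no predictor succeeds for two values of $\theta$. Hence no countable list suffices. Every deterministic learner that stops after finitely many queries fails for all but countably many $\theta$.*

Example 3 is linear and follows spurious correlation 2 of [11]. The proof of Theorem 3 in [11] takes the mixing matrix to be orthogonal, although its statement requires only invertibility. The example shows that invertibility alone is insufficient in that mode.

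### 4.2 Failure of feature recovery

**Example 4.** Given a uniform label $Y=y$, let $X$ be uniform on $Q_y\times\mathbb D\times Q_y$, where $\mathbb D$ is the closed unit disc. For any analytic $\tau:\mathbb R\to\mathbb R$, put
$$Z_{inv}=\big(X_1,\ \mathrm{Rot}_{\tau(X_4)}(X_2,X_3)\big),\qquad Z_{spu}=X_4,\qquad h(z)=\mathbf 1(z_1>0).$$

These analytic models have the same training distribution and answer every query alike. So the invariant features cannot be recovered, even on the training support. In particular, Theorem 1 cannot be proved by identifying $g$ on the support and continuing it analytically.

## 5 Counterfactual supervision based on support rigidity

A *chart* is a global analytic coordinate system $(a,b)$, onto a Euclidean space, split into two nonempty blocks. Different charts may have different block sizes.

**Theorem 3 (Support rigidity).** *Let $(a,b)$ and $(u,v)$ be charts of $\mathbb R^d$. Let $K$ be a closed set of positive measure that is a Cartesian product in both charts. Then the whole cylinder $\{x:u(x)\in u(K)\}$ is a Cartesian product in the chart $(a,b)$.*

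The hypothesis concerns only $K$, which will be a training support. The conclusion concerns points arbitrarily far from it.

We now build the learner. The claims made in the construction are proved in Appendix A.3. Fix $P$ and a class of models, either analytic or polynomial. A *candidate* is a model of the class with training distribution $P$. Let $P_y$ be the law of $X$ given $Y=y$, and let $K^y$ be its support.

All candidates have the same image $M=g(\mathbb R^d)$. Each gives a chart of $M$,
$$(a,b)=(z_{inv},\ z_{spu}-A(z_{inv})),$$
in which $P_0$ and $P_1$ are product measures. For $R\subseteq M$, put
$$\pi^+R=a^{-1}(a(R)),\qquad \pi^-R=b^{-1}(b(R)).$$
The *swap* $s(x,x')$ is the point with coordinates $(a(x),b(x'))$.

**Atoms.** Take candidate charts numbered $1,\dots,n$, with operators $\pi_j^\pm$ and swaps $s_j$. For a pattern $\varepsilon\in\{+,-\}^n$, call a set *$\varepsilon$-saturated* if it is fixed by $\pi_j^{\varepsilon_j}$ for every $j$. Let $R_\varepsilon$ be the smallest $\varepsilon$-saturated set containing $R$.

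A pattern is *active* if $K^y_\varepsilon\neq M$ for some $y$. However many charts are taken, at most $d$ patterns are active. Choose charts that maximize this number, and call their active patterns *atoms*.

**The list.** Two types of atom give predictors.

- An atom $i$ has *type 1* if $K_i^0\cap K_i^1=\emptyset$. Put $T_i^y=K_i^y$.
- An atom $i$ has *type 2* if $K_i^0=K_i^1$ and the following holds for some candidate with $q>0$: the set $K_i^0$ contains $C^0\cup C^1$ and carries a continuous $\{0,1\}$-valued function $F_i$ equal to $y$ on $C^y$. This function does not depend on the candidate. Put $T_i^y=F_i^{-1}(y)$.

Number these atoms $1,\dots,L$, with type 1 first, and define
$$f_i(x)=\mathbf 1\big(\mathrm{dist}(x,T_i^1)<\mathrm{dist}(x,T_i^0)\big).$$

**Counterfactual inputs.** Let $H_0$ be the identity of $M$. For points $p=(p_\varepsilon)$ indexed by $\{+,-\}^j$, define
$$H_j(p)=s_j\big(H_{j-1}(p_{\cdot,+}),\,H_{j-1}(p_{\cdot,-})\big),\qquad H=H_n.$$
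Fix $p_i^y\in T_i^y$ for each listed atom. Fix $p_i\in K_i^0\cap K_i^1$ for each unlisted atom, and fix arbitrary points for the inactive patterns. For $S\subseteq[L]$, let $x_S=H(p)$, where a listed atom receives $p_i^1$ if $i\in S$ and $p_i^0$ otherwise.

A family $\mathcal S$ of subsets of $[L]$ is *$m$-separating* if, for any two disjoint nonempty sets of size at most $m$, some $S\in\mathcal S$ contains one and is disjoint from the other.

**Algorithm 1.** Construct the predictors $f_i$ and the inputs $x_S$. Then proceed according to the class.

- *Polynomial class.* Use binary search on $x_\emptyset,x_{[1]},\dots,x_{[L]}$ to find $t$ with $\mathrm{label}(x_{[t-1]})=0$ and $\mathrm{label}(x_{[t]})=1$. Return $f_t$.
- *Analytic class.* Query $x_S$ for all $S$ in a smallest $m$-separating family. Call a nonempty $J\subseteq[L]$ with $|J|\le m$ *consistent* if every queried $S\supseteq J$ received label 1 and every queried $S$ disjoint from $J$ received label 0. Return $\bigvee_{J\text{ consistent}}\bigwedge_{i\in J}f_i$.

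**Theorem 4 (Cost of counterfactual supervision).** *Consider deterministic learners that must succeed in every model of a class with latent dimension $d$ and at most $m$ invariant dimensions, where $1\le m<d$.*

1. *For polynomial models, the optimal worst-case number of queries is $\lceil\log_2d\rceil$, and Algorithm 1 attains it.*
2. *For analytic models, Algorithm 1 succeeds with at most $\lceil m4^m\ln(ed/m)\rceil$ non-adaptive queries.*
3. *For analytic models with $m\ge3$ and $d\ge2m-2$, every learner, adaptive or not, has worst-case query count at least*
$$\tfrac12\tbinom{2m-6}{m-3}\log_2(d-2m+4).$$

For $d\ge4m$, the analytic complexity thus lies between constant multiples of $4^mm^{-1/2}\log d$ and $4^mm\log d$. For $m\le2$, the lower bound comes from part 1.

**Theorem 5 (Finite samples).** *Let a compact metric space $\Theta$ index analytic models of latent dimension $d$ in $\mathbb R^D$. Suppose that $\theta\mapsto P_\theta$ is weakly continuous and that $\{(\theta,x):x\in C^y_\theta\}$ is closed for $y=0,1$. For every $\rho$, there are a constant $c=c(\Theta,\rho)$ and a learner with the following guarantee. From $c\log(2/\delta)$ training examples, it outputs at most $d$ predictors. With probability at least $1-\delta$, one of them has risk exactly $q$ in every OOD environment with $\|X\|\le\rho$.*

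**Remark.** If only models with $q=0$ are considered, the proofs use independence only through the fact that $K^0$ and $K^1$ are products in each chart. Within these supports, the features may then be arbitrarily dependent.

## 6 Related works

### 6.1 Theory of OOD generalization

**Based on causality.** The SEM and the support overlap assumption come from Ahuja et al. [2]. The single-environment query model comes from Deng and Jia [11]. They suggest handling nonlinear mixing by first disentangling the features, which Example 4 rules out in our setting. Lu et al. [17] obtain nonlinear guarantees through identifiability, using side information and exponential-family latent distributions.

**Based on restricted function classes.** Aaronson, Lee and Li [1] derive OOD guarantees from sparsity, assuming overlap on the features used by the hypothesis or the target. Lachapelle et al. [14] prove identifiability and extrapolation to new combinations of factors for additive decoders.

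**Based on supports and singularities.** Independent support was proposed as a criterion for disentanglement by Wang and Jordan [21]. Support conditions yield block-affine identification for polynomial decoders whose coefficient matrix has full column rank [3, 4]. For degree $p$, this rank condition forces $D\ge\binom{d+p}{p}$, whereas our polynomial class allows $D=d$.

The closest precedents for Theorem 3 are [6] and [18]. Barin-Pacela et al. [6] recover an axis-aligned grid of density discontinuities, inside a connected support, under smooth mixing. Manring and Huang [18] identify i.i.d. scalar sources with a known kinked density under analytic mixing, applying the identity theorem along the kink hyperplanes. Both use scalar factors and coordinate hyperplanes. Theorem 3 allows factors of any dimension with arbitrarily rough boundaries, and it applies when the features are not identifiable.

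### 6.2 Methods

Lee, Yao and Finn [15] train several disagreeing predictors and select one with a few labels. Theorem 1 bounds how many such predictors are needed.

Several of our tools are standard. They are the flow-invariance criterion of Bony and Brezis [8, 9], random separating systems [12], and binary search for a relevant variable [7]. Sign patterns also index the independent blocks of a measure that splits along several linear subspaces [10].

## 7 Conclusion, limitations and future work

Under analytic mixing, one environment does not determine the invariant features, but it narrows the choice of an optimal predictor to $d$ possibilities. Finitely many counterfactual labels then suffice, and their number does not depend on the depth, width or degree of the mixing.

The results are information-theoretic. The construction ranges over all models that fit $P$, and we give neither an efficient implementation nor experiments. The constant in Theorem 5 comes from compactness and is not explicit. We use support overlap, rather than the weaker condition that [11] formulates for linear classifiers. The query lower bounds are stated for deterministic learners, and the analytic bounds leave a gap of order $m^{3/2}$. A quantitative form of Theorem 3 would be the natural next step toward explicit sample bounds.

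## Appendix A Proofs

### A.1 Preliminary

We use two facts about analytic maps.

**(F1)** An analytic function on a connected open set that vanishes on a set of positive measure is identically zero [19].

**(F2)** If $V:\mathbb R^k\to\mathbb R^l$ is analytic and its differential is surjective at one point, then preimages of null sets are null. Indeed, (F1) applied to a minor shows that $V$ is a submersion off a null set, and a submersion is locally a projection.

Let $K$ be closed and $x\in K$. A covector $\nu$ is a *normal* of $K$ at $x$ if $\nu=d\varphi(x)$ for a $C^2$ function $\varphi$, defined near $x$, whose restriction to $K$ has a local maximum at $x$. This notion does not depend on coordinates, and zero is always a normal. We need three properties.

**(N1)** The normals of a product are exactly the pairs of normals of its factors. To see this, restrict $\varphi$ to a slice, or add two such functions.

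**(N2)** At a Lebesgue density point of $K$, the only normal is zero. Otherwise $K$ would lie locally in $\{\varphi\le\varphi(x)\}$, which has density $1/2$ at $x$.

**(N3)** If $x$ is a nearest point of $K$ to $w$, then $w-x$ is a normal at $x$, as witnessed by $\varphi=-\|\cdot-w\|^2/2$. Hence every nonempty proper closed set has a nonzero normal somewhere.

**Lemma 1 (Bony–Brezis).** *Let $K\subseteq\mathbb R^d$ be closed. Let $\eta_t(x)$ be a $C^1$ time-dependent vector field, with $\nu(\eta_t(x))=0$ for all $t\in[0,1]$, all $x\in K$ and all normals $\nu$ at $x$. If $c'(t)=\eta_t(c(t))$ on $[0,1]$ and $c(0)\in K$, then $c(1)\in K$.*

*Proof.* Put $\delta(t)=\mathrm{dist}(c(t),K)^2$, and let $x$ be a nearest point of $K$ to $c=c(t)$. By (N3), the upper right derivative of $\delta$ is at most
$$2(c-x)\cdot\eta_t(c)=2(c-x)\cdot\big(\eta_t(c)-\eta_t(x)\big)\le2\lambda\delta(t).$$
Here $\lambda$ is a Lipschitz constant on a ball containing the curve and its nearest points. Grönwall's inequality gives $\delta\equiv0$. ∎

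### A.2 Proof of Theorem 3

Write $K=K_a\times K_b$ in the first chart and $K=K_u\times K_v$ in the second. All four factors are closed and have positive measure. Put $C=\{u\in K_u\}$.

Call a vector field *vertical* if it is a constant $(0,e)$ in the chart $(u,v)$. Let $\xi$ be vertical, with components $(\xi_1(a,b),\xi_2(a,b))$ in the chart $(a,b)$.

*Step 1. For all fixed $\alpha$ and $\beta$, every normal of $C$ annihilates the two fields*
$$(a,b)\mapsto(\xi_1(a,\beta),0),\qquad (a,b)\mapsto(0,\xi_2(\alpha,b)).$$

By symmetry it suffices to treat the first field. By (N1), the normals of $C$ are the covectors $\ell\,du$ at points $(u_0,v)$, where $\ell$ is a normal of $K_u$ at $u_0$ and $v$ is arbitrary.

Fix $u_0$ and $\ell$. In the first chart, write the point $(u_0,v)$ as $(a(v),b(v))$, and write the covector $\ell\,du$ there as $(\nu_1(v),\nu_2(v))$. We must show that the analytic function
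$$G(v,\beta)=\nu_1(v)\cdot\xi_1(a(v),\beta)$$
is identically zero.

Let $V(v,\beta)$ be the $v$-coordinate of the point $(a(v),\beta)$. Since $V(v,b(v))=v$, the differential of $V$ is surjective somewhere. If $(v,\beta)\in K_v\times K_b$, then $a(v)\in K_a$, so $(a(v),\beta)\in K$ and $V(v,\beta)\in K_v$. By the Lebesgue density theorem and (F2), $V(v,\beta)$ is a density point of $K_v$ for almost every such pair.

Take a pair with this property. By (N1) in the second chart, $\ell\,du$ is a normal of $K$ at $(u_0,v)$. By (N1) in the first chart, $\nu_1(v)$ is then a normal of $K_a$ at $a(v)$. So $(\nu_1(v),0)$ is a normal of $K$ at $(a(v),\beta)$.

Express this last covector in the second chart. Its $dv$-component is a normal of $K_v$ at a density point, so it vanishes by (N2). The covector therefore annihilates $\xi$, which says that $G(v,\beta)=0$. Thus $G$ vanishes on a set of positive measure, and (F1) completes the step.

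*Step 2. The cylinder is a product.*

Let $x,x'\in C$. There are integral curves $\gamma,\gamma'$ of vertical fields $\xi,\xi'$ that start in $K$ and reach $x,x'$ at time 1. Consider the curve $c(t)=\big(a(\gamma(t)),b(\gamma'(t))\big)$. It starts in $K$, because $K$ is a product. It is an integral curve of
$$\eta_t(a,b)=\Big(\xi_1\big(a,b(\gamma(t))\big),\ \xi_2'\big(a(\gamma'(t)),b\big)\Big).$$
By Step 1, every normal of $C$ annihilates $\eta_t$. Lemma 1 gives $(a(x),b(x'))=c(1)\in C$. Hence $C=a(C)\times b(C)$. ∎

### A.3 Structure of the candidates

We first check that two candidates $g,g'$ have the same image. The set $E=g^{-1}(\mathrm{im}\,g')$ is closed and is locally the zero set of an analytic function. It contains $g^{-1}(K^0)$, which has positive measure. By (F1), the interior of $E$ is nonempty and closed, so $E=\mathbb R^d$. By symmetry the images agree. Changes of chart are analytic by the inverse function theorem. In the polynomial class they are polynomial.

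The fibres of $a$ and of $b$ are connected. The set $R_\varepsilon$ consists of the points reached from $R$ by finite chains of the fibres selected by $\varepsilon$. This gives the following fact.

**(S)** A continuous $\{0,1\}$-valued function on $R_\varepsilon$ has $\varepsilon$-saturated level sets and is determined by its values on $R$.

A *box* is a closed subset of $M$ of positive measure that is a product in every candidate chart. Both $K^0$ and $K^1$ are boxes. Lemmas 2 and 3 hold for any finite sequence of candidate charts.

**Lemma 2.** *If $R$ is a box, then $R_\varepsilon$ is a box. It is obtained by applying each $\pi_j^{\varepsilon_j}$ once, in any order. Moreover,*
$$R=\bigcap_\varepsilon R_\varepsilon,\qquad \pi_j^+R=\bigcap_{\varepsilon:\,\varepsilon_j=+}R_\varepsilon .$$

*Proof.* By Theorem 3, each $\pi_j^\pm$ maps boxes to boxes. We show that it also preserves any saturation that the box already has.

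Let $(a,b)$ and $(u,v)$ be candidate charts, with their blocks in either order. Suppose that the box $R=R_a\times R_b$ is a union of $u$-fibres, and let $\xi$ be vertical. If $\nu$ is a normal of $R_a$ at $\alpha$, then $(\nu,0)$ is a normal of $R$ at $(\alpha,\beta)$ for every $\beta\in R_b$. Hence $\nu\cdot\xi_1(\alpha,\beta)=0$ for these $\beta$, and by (F1) for all $\beta$.

Thus all normals of $\{a\in R_a\}$ annihilate all vertical fields. By Lemma 1, this set is a union of $u$-fibres.

Applying each operator once therefore produces an $\varepsilon$-saturated box. It lies in every $\varepsilon$-saturated superset of $R$, so it equals $R_\varepsilon$. The two formulas follow by repeatedly using $R'=\pi_l^+R'\cap\pi_l^-R'$, which holds for every box $R'$. ∎

**Lemma 3.** *The map $H$ has the following properties.*

1. *If $B$ is $\varepsilon$-saturated, then $H(p)\in B$ if and only if $p_\varepsilon\in B$.*
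2. *$H(x,\dots,x)=x$.*
3. *The $\sigma$-algebras of $\varepsilon$-saturated Borel sets, one for each $\varepsilon$, are mutually independent under each $P_y$.*

*Proof.* For a set fixed by $\pi_j^+$, membership of $s_j(x,x')$ is equivalent to membership of $x$. For a set fixed by $\pi_j^-$, it is equivalent to membership of $x'$. Parts 1 and 2 follow by induction.

A swap of two independent samples of $P_y$ has law $P_y$. So $H(p)\sim P_y$ when the entries of $p$ are independent samples of $P_y$. Part 1 then gives $P_y(\bigcap_\varepsilon B_\varepsilon)=\prod_\varepsilon P_y(B_\varepsilon)$ for saturated Borel sets $B_\varepsilon$. ∎

**Lemma 4.** *Any finite sequence of candidate charts has at most $d$ active patterns. Fix a sequence that maximizes this number. Then every candidate, with chart $(a,b)$ and invariant dimension $m$, determines a set $I$ of at most $m$ atoms such that, for $y=0,1$:*

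1. *$K_i^y$ is a union of $a$-fibres if $i\in I$, and a union of $b$-fibres if $i\notin I$;*
2. *$\pi^+K^y=\bigcap_{i\in I}K_i^y$.*

*Proof.* For each active $\varepsilon$, choose $y$ so that $B_\varepsilon=K^y_\varepsilon\neq M$. This set is closed by Lemma 2. The points at which it has a nonzero normal form a nonempty set by (N3), and this set is $\varepsilon$-saturated by (N1). By Lemma 3(1), there is a single point $x$ at which every $B_\varepsilon$ has a nonzero normal $\nu_\varepsilon$.

Chart $j$ splits the cotangent space at $x$ into the spans of $da_j$ and $db_j$. Let $\Pi_j^+$ and $\Pi_j^-$ be the corresponding projections. By (N1), $\Pi_j^{\varepsilon_j}$ fixes $\nu_\varepsilon$ and the other projection annihilates it.

Hence $\Pi_n^{\varepsilon_n}\cdots\Pi_1^{\varepsilon_1}$ fixes $\nu_\varepsilon$ and annihilates every other $\nu_{\varepsilon'}$. The normals are therefore linearly independent. So at most $d$ patterns are active, and at most $\dim a_j$ of them have $\varepsilon_j=+$.

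Now append the given candidate's chart to the maximizing sequence. By Lemma 2,
$$K^y_\varepsilon=K^y_{\varepsilon+}\cap K^y_{\varepsilon-}.$$
An inactive pattern thus has no active extension, and an atom has at least one. By maximality, each atom has exactly one, and that extension has the same two sets as the atom.

Let $I$ consist of the atoms whose active extension ends in $+$. Part 1 follows. Part 2 and the bound $|I|\le m$ follow from Lemma 2 and the count above, applied to the extended sequence. ∎

**Lemma 5.** *For a candidate with $q>0$, we have $K_i^0=K_i^1$ for all $i\in I$, and the candidate witnesses type 2 for some $i^*\in I$. For every type 2 atom, $F_i$ is independent of the witnessing candidate.*

*Proof.* Since $q>0$, we have $\pi^+K^0=\pi^+K^1=C^0\cup C^1=:C$. For $i\in I$, the set $K_i^y$ contains $C$, so it is the smallest $i$-saturated set containing $C$. It is thus independent of $y$, and we call it $K_i$. We have $C=\bigcap_{i\in I}K_i$, and $I\ne\emptyset$ because $C$ is disconnected.

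For tuples with $p_i\in K_i$ for all $i\in I$, put $\Psi(p)=\mathrm{label}(H(p))$. Here $H(p)\in C$, so $\Psi$ is continuous. Since $M$ is connected, $\Psi$ depends only on $(p_i)_{i\in I}$. On the diagonal, $\Psi(x,\dots,x)=\mathrm{label}(x)$. We show that $\Psi$ depends on just one entry.

Let $\kappa_i:K_i\to\{0,1\}^{\mathbb N}$ list the values $\Psi(p_i,t)$ as $t$ runs through a dense sequence in $\prod_{l\in I\setminus\{i\}}K_l$. This map is continuous, and $\kappa_i(p_i)$ determines $\Psi(p_i,\cdot)$. So $\Psi$ is a function of $(\kappa_i(p_i))_{i\in I}$. That function is Borel, because its level sets are continuous images of $\sigma$-compact sets.

Put $U_i=\kappa_i(X)$. By (S) and Lemma 3(3), the $U_i$ are independent under each $P_y$. By Lemma 4(1) and connectedness of the $a$-fibres, $U=(U_i)$ is a function of $Z_{inv}$. In turn, $h(Z_{inv})$ is a function of $U$.

The likelihood ratio of $Z_{inv}$, between $Y=1$ and $Y=0$, is $r_{h(Z_{inv})}$ for constants $0<r_0<r_1<\infty$. Since it is a function of $U$, it is also the likelihood ratio of $U$. By independence,
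$$r_{h(Z_{inv})}=\prod_{i\in I}\rho_i(U_i)\qquad P_0\text{-almost surely},$$
where $\rho_i$ is the likelihood ratio of $U_i$.

The factors are independent and positive. If two of them were nondegenerate, the support of the product would have at least three points. Hence $h(Z_{inv})$ is almost surely a function of a single $U_{i^*}$.

Under $P_0$, the vector $U$ has the same law as $(\kappa_i(p_i))_i$ for independent $p_i\sim P_0$. So resampling the entries other than $p_{i^*}$ almost surely leaves $\Psi$ unchanged. By continuity, $\Psi$ depends only on $p_{i^*}$ on $(K^0)^I$. Applying (S) one variable at a time extends this to $\prod_{i\in I}K_i$. The resulting function of $p_{i^*}$ is the required $F_{i^*}$.

For uniqueness, note first that if a candidate witnesses type 2 for $i$, then $i$ belongs to its set $I$. Otherwise $K_i^0=K_i^1$ would be a union of $b$-fibres containing a whole $a$-fibre, so it would equal $M$.

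Let $F,F'$ come from two witnesses with noise levels $q,q'$. In the first model, $F(X)=h(Z_{inv})$, and $F'(X)$ is a function of $Z_{inv}$. Therefore
$$q'=\mathbb P(F'(X)\ne Y)=q+(1-2q)\,\mathbb P(F'(X)\ne F(X)).$$
By symmetry $q\ge q'$, so $F(X)=F'(X)$ almost surely. Continuity gives equality on $K^0$, and (S) gives equality on $K_i^0$. ∎

**Lemma 6.** *For a candidate with $q=0$, let $J$ be the set of type 1 atoms in $I$. For a candidate with $q>0$, let $J=\{i^*\}$. Then $1\le|J|\le m$, and:*

1. *$C^y\subseteq T_i^y$ for all $i\in J$ and $y=0,1$;*
2. *$x_S\in C^1$ if $J\subseteq S$, and $x_S\in C^0$ if $J\cap S=\emptyset$.*

*Proof.* In the definition of $x_S$, every atom that is not of type 1 receives a point of $K_i^0\cap K_i^1$.

If $q=0$, then $C^y=\pi^+K^y=\bigcap_{i\in I}K_i^y$. This gives part 1, and Lemma 3(1) gives part 2. If $J$ were empty, $x_S$ would lie in both $C^0$ and $C^1$, which is impossible.

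If $q>0$, part 1 is Lemma 5. No atom of $I$ has type 1, so $x_S\in C^0\cup C^1$ for every $S$. By (S) and Lemma 3(1), $F_{i^*}(x_S)=\mathbf 1(i^*\in S)$. This gives part 2. ∎

### A.4 Proof of Theorem 1

The sets $T_i^0$ and $T_i^1$ are nonempty, closed and disjoint. Hence $f_i=y$ on a neighbourhood of $T_i^y$. Part 1 now follows from Lemmas 4 and 6.

For part 2, suppose that the supports of $W_0$ and $W_1$ intersect. For $i\notin I$, Lemma 4(1) gives $K_i^y\supseteq\{b\in\mathrm{supp}\,W_y\}$, so $i$ does not have type 1. If $q=0$, then $J$ consists of all type 1 atoms. Thus $1\in J$, and $f_1$ succeeds.

Now let $q>0$, and let $W_0,W_1$ have the same law. By the previous paragraph and Lemma 5, there are no type 1 atoms. Suppose that $i\ne i^*$ has type 2. In its witnessing model, $F_i(X)$ is the noiseless label, so it is not independent of $Y$. We derive a contradiction in each of two cases.

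- If $i\notin I$, then $F_i(X)$ is a function of $b(X)=W_Y$, which is independent of $Y$.
- If $i\in I$, then $F_i(X)$ is a function of $Z_{inv}$. So $\mathbb P(F_i(X)=1\mid F_{i^*}(X),Y)$ does not depend on $Y$. By Lemma 3(3), it does not depend on $F_{i^*}(X)$ either. All four conditioning events have positive probability, so it is constant, and $F_i(X)$ is independent of $Y$.

The list therefore consists of $f_{i^*}$ alone.

For sharpness, let $Y$ be uniform and let $P_y$ be uniform on $Q_y^d$. For each $j\in[d]$, there is a linear candidate with $Z_{inv}=X_j$ and class regions $\{x_j\in Q_y\}$. For $j\ne l$, the class 1 region of candidate $j$ meets the class 0 region of candidate $l$. So no predictor succeeds in two of these $d$ models. ∎

### A.5 Proof of Theorem 2

Let $\theta>\theta'$. Choose $z\in\mathcal Z^1_\theta$ and $z'\in\mathcal Z^0_{\theta'}$, so that $z>0>z'$. In each example $\beta$ takes every positive value. We can therefore choose $x_2$ with $(\theta-\theta')\beta(x_2)=z-z'$. Then
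$$(z-\theta\beta(x_2),\ x_2)\in C^1_\theta\cap C^0_{\theta'},$$
so no predictor succeeds for both parameters.

The training distribution does not depend on $\theta$. The output of a deterministic learner is thus determined by a finite string of answers, and there are only countably many such strings. ∎

### A.6 Proof of Theorem 4

**Part 1.** Consider the true model, with chart $(a,b)$ and sets $I,J$. We claim that $a(H(p))$ does not depend on $p_t$ for any atom $t\notin I$.

If all other entries lie in $K^0$, then $H(p)\in\pi^+K^0$ by Lemmas 3(1) and 4(2). So $p_t\mapsto a(H(p))$ is a polynomial map into the bounded set $\mathcal Z$, and it is constant. By (F1), this remains true for all values of the other entries.

By Lemma 6, $x_\emptyset$ has label 0 and $x_{[L]}$ has label 1. Binary search therefore finds the required $t$ with at most $\lceil\log_2L\rceil$ queries. By the claim, $t\in I$.

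If $q>0$, Lemma 6(2) gives $t=i^*$. If $q=0$, then $J\not\subseteq[t-1]$, so $t\le\max J$. Type 1 atoms come first, so $t$ has type 1 and lies in $J$. In both cases $f_t$ succeeds.

Conversely, the $d$ linear models at the end of A.4 require $d$ different outputs, and hence $\lceil\log_2d\rceil$ queries.

**Part 2.** A uniformly random $S$ separates a given disjoint pair with probability at least $2\cdot4^{-m}$. There are fewer than $(ed/m)^{2m}$ pairs. By a union bound, there is an $m$-separating family of size at most $\lceil m4^m\ln(ed/m)\rceil$.

The true set $J$ is consistent by Lemma 6(2). Two disjoint sets cannot both be consistent, since a query separating them would need both answers. So every consistent set meets $J$.

On $C^1$, every $f_i$ with $i\in J$ equals 1, and the output is 1. On $C^0$, each conjunction contains some $f_i$ with $i\in J$, and the output is 0.

**Part 3.** Put $r=m-2$, and write inputs as $(x,z)\in\mathbb R^{d-2}\times\mathbb R^2$. Let $Y$ be uniform, and let $P_y$ be uniform on $Q_y^{d-2}\times\mathbb D$. For $J\subseteq[d-2]$ with $|J|=r$, put
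$$C_J^y=\{x_J\in Q_y^r,\ z\in\mathbb D\}.$$

*Step 1. Let $\Xi$ be a finite set of inputs, labelled arbitrarily except that points of $C_J^y$ have label $y$. Then some candidate with $m$ invariant dimensions has class regions $C_J^y$ and gives these labels.*

For an affine function $\ell$ on $\mathbb R^2$, let
$$G(z)=(1-\|z\|^2)\,\ell(z)\,e^{-\|z\|^2}.$$
For each $z_0$, the linear map $\ell\mapsto\nabla G(z_0)$ is nonzero. Indeed, take $\ell=1$ if $\|z_0\|=1$, and otherwise take a nonconstant $\ell$ vanishing at $z_0$. We can therefore choose $\ell$ so that $\nabla G\neq0$ at the $z$-coordinates of all points of $\Xi$.

Let $\Phi_t$ be the flow of $(\partial_2G,-\partial_1G)$. This field is analytic, bounded, divergence-free and tangent to the unit circle. So the flow exists for all time, is analytic in $(t,z)$, and preserves both area and $\mathbb D$. For a linear form $\tau$, define the chart
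$$a=\big(x_J,\ \Phi_{\tau(x_{J^c})}(z)\big),\qquad b=x_{J^c}.$$
Under $P_y$, the blocks are independent and uniform on $Q_y^r\times\mathbb D$ and $Q_y^{d-2-r}$. Moreover, $a^{-1}(Q_y^r\times\mathbb D)=C_J^y$.

Take $\tau$ to be a small nonzero multiple of a form that separates the distinct values of $x_{J^c}$ on $\Xi$. Points of $\Xi$ that differ in $x_J$ or in $z$ then have different images under $a$. So do points that differ only in $x_{J^c}$, because $t\mapsto\Phi_t(z)$ is injective near $t=0$. Thus $a$ is injective on $\Xi$.

We can now choose $h$ equal to $y$ on $Q_y^r\times\mathbb D$ and equal to the prescribed labels on $a(\Xi)$. With $g=(a,b)^{-1}$, $A=0$ and $q=0$, this is the required candidate.

*Step 2. An adversary.*

Split $[d-2]$ into a set $\Gamma$ of size $2r-2$ and a set $U$ of size $d-2m+4\ge2$. For each unordered pair $\{E,\Gamma\setminus E\}$ with $E\subseteq\Gamma$ and $|E|=r-1$, the adversary keeps a set $U_E=U_{\Gamma\setminus E}$, initially equal to $U$. Given a query $(x,z)$, it puts $S=\{i:x_i>0\}$ and answers as follows.

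- If $|S\cap\Gamma|>r-1$, it answers 1.
- If $|S\cap\Gamma|<r-1$, it answers 0.
- Otherwise, let $E=S\cap\Gamma$. If $|U_E\cap S|\ge|U_E|/2$, it answers 1 and replaces $U_E$ by $U_E\cap S$. If not, it answers 0 and replaces $U_E$ by $U_E\setminus S$.

Repeated queries receive the same answer. When the learner stops, take any $E$ and any $i\in U_E$, and put $J=E\cup\{i\}$.

A query in $C_J^1$ has $J\subseteq S$. Either $|S\cap\Gamma|>r-1$, or $S\cap\Gamma=E$ and $i\in S$ survived the update. In both cases the answer was 1. Symmetrically, every query in $C_J^0$ received answer 0. By Step 1, the whole transcript is produced by a candidate with class regions $C_J^y$.

There are at least $\frac12\binom{2r-2}{r-1}$ unordered pairs. Each query shrinks the set of at most one pair, by a factor of at most two. Suppose the learner makes fewer than $\frac12\binom{2r-2}{r-1}\log_2|U|$ queries. Then some $U_E$ still contains two distinct elements $i,i'$.

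The sets $J=E\cup\{i\}$ and $J'=(\Gamma\setminus E)\cup\{i'\}$ are disjoint, so $C_J^1\cap C_{J'}^0\neq\emptyset$. The output therefore fails in one of the two corresponding candidates. Substituting $r=m-2$ gives the stated bound. ∎

### A.7 Proof of Theorem 5

Choose continuous functions $\varphi_j:\mathbb R^D\times\{0,1\}\to[0,1]$ whose expectations separate probability measures, and define the metric
$$\Delta(P,P')=\sum_{j\ge1}2^{-j}\,|\mathbb E_P\varphi_j-\mathbb E_{P'}\varphi_j|.$$
The map $\theta\mapsto P_\theta$ is continuous for $\Delta$, so $\mathcal P=\{P_\theta:\theta\in\Theta\}$ is compact.

For $P\in\mathcal P$, let $O_P$ be the set of $\theta$ for which some predictor $f$ on the list of $P$ satisfies
$$C_\theta^y\cap\{\|x\|\le\rho\}\subseteq\mathrm{int}\,f^{-1}(y),\qquad y=0,1.$$
For each $f$, the parameters violating this condition form the projection of a compact set. Hence $O_P$ is open. By Lemma 6(1) and the first paragraph of A.4, it contains every $\theta$ with $P_\theta=P$. Since $\Theta\setminus O_P$ is compact, there is $\epsilon_P>0$ such that $\Delta(P_\theta,P)<3\epsilon_P$ implies $\theta\in O_P$.

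Cover $\mathcal P$ by finitely many balls with centres $P$ and radii $\epsilon_P$, and let $\epsilon$ be the smallest radius. The empirical measure $\widehat P$ of $k$ examples satisfies $\mathbb E\,\Delta(\widehat P,P_\theta)\le1/(2\sqrt k)$. Changing one example changes $\Delta$ by at most $1/k$. By McDiarmid's inequality, $k=O(\epsilon^{-2}\log(2/\delta))$ examples give $\Delta(\widehat P,P_\theta)<\epsilon$ with probability at least $1-\delta$.

On this event, some centre $P$ satisfies $\Delta(\widehat P,P)<2\epsilon_P$. The learner returns the list of any such centre. Then $\Delta(P_\theta,P)<3\epsilon_P$, so $\theta\in O_P$. One predictor on the list is therefore correct on both class regions within radius $\rho$. ∎
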